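\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[in]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{theoremLet}{Theorem}
\renewcommand{\thetheoremLet}{\Alph{theoremLet}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\roman*.},ref={(\roman*)}}
\numberwithin{equation}{section}

\let\epsilon\varepsilon
\newcommand{\rn}{\bm}
\newcommand{\df}{\stackrel{\text{def}}{=}}
\newcommand{\symdiff}{\mathbin{\triangle}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mpart}{m^{\mathrm{part}}}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\VCN}{VCN}
\DeclareMathOperator{\conv}{conv}
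\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{How few convex sets are there?\\ The limits of high-arity packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Coregliano and Malliaris proved a high-arity Haussler packing lemma. Its motivating consequence is that, under any product
  measure on $\RR^k$, boundedly many convex sets approximate all the others to within $\epsilon$. For fixed $\epsilon$, the
  logarithm of the number of sets needed was only known to lie between $\Omega(2^k)$ and $k^{k+o(k)}$.

  We prove that it is $2^{k+\widetilde\Theta(\sqrt{k})}$ for every fixed $\epsilon\in(0,1/2)$, and that the same holds for
  the sample complexity of learning convex sets under unknown product measures. The lower bound comes from a measure on four
  points. The upper bound comes from a noise stability theorem for convex sets that needs no regularity of the marginals. For
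  the stricter $k$-ary $0/1$-loss, the answer is instead $(k!)^{k+O(1)}$, and there the bound of Coregliano and Malliaris
  cannot be improved except in the $O(1)$ term.
\end{abstract}

\section{Introduction}

Fix $\epsilon>0$ and a probability measure $\mu$ on $\RR$. We want a list of convex sets such that each convex subset of
$\RR^k$ differs from one of them on a set of $\mu^k$-measure at most $\epsilon$. Coregliano and Malliaris~\cite{CM25} begin
by asking whether the length of this list can be bounded independently of $\mu$, and their high-arity packing lemma shows
that it can. This leads to a second question.

\begin{question}\label{qst:main}
  How long must the list be for the worst measure $\mu$?
\end{question}

It helps to count the bits needed to name a set on the list. If $\mu$ is uniform on $\{-1,1\}$, then convex sets cut out
every subset of the cube, so $\Omega(2^k)$ bits are needed. One expects larger supports to be worse, and the best previous
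upper bound for fixed $\epsilon$ was $k^{k+o(k)}$ bits. The general theory uses only that a convex set meets each
axis-parallel line in an interval. For the class of all sets with this property, the base of the exponential does tend to
infinity as $\epsilon\to0$ (Remark~\ref{rmk:lines}).

Our main result is that for convex sets the base is $2$. For every fixed $\epsilon\in(0,1/2)$, the number of bits is
\begin{equation*}
  2^{k+\widetilde\Theta(\sqrt{k})}.
\end{equation*}
So the cube is not the worst case, but it loses only in the second-order term. To do better, we split each of $\pm1$ into two
nearby points. A convex set can then carry a different monotone Boolean function in each of the $2^k$ corners. The upper
bound shows that little else can happen. Given any product measure, we can cut each axis once so that, inside the resulting
orthants and apart from rare extreme values, every convex set is noise stable.

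The formal results of~\cite{CM25} also apply to a stricter loss, which charges a tuple as soon as one of its permutations is
misclassified. We answer Question~\ref{qst:main} for this loss too, and find that the general packing bound is then nearly
optimal.

\section{Technical preliminaries}

Haussler~\cite{Hau95} bounded the covering numbers of classes of finite VC dimension uniformly over all measures. Convex sets
have infinite VC dimension when $k\geq2$. For product measures, however, it is enough to have finite dimension on
axis-parallel lines. This is the $\VCN_k$-dimension of~\cite{CM24}; see also~\cite{LM19,HMS26}. The packing lemma
of~\cite{CM25} goes through $k$-PAC learning, where the learner draws $s$ vertices and sees the labels of the $k$-tuples that
they form.

\begin{theoremLet}[{\cite[Theorem~5.1]{CM25}, for binary labels}]\label{thm:CM}
  Suppose that a hypothesis class of subsets of $X^k$ has a $k$-PAC learner, for a metric loss, that attains total loss at
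  most $\epsilon/2$ with probability at least $1/2$ from $s$ vertices. Then for every $\mu$ the class has a set of at most
  $2^{s^k+1}$ Haussler centers at precision $\epsilon$.
\end{theoremLet}

Write $m_k(\epsilon)$ for the answer to Question~\ref{qst:main}, and $\mpart_k(\epsilon)$ for the answer when the $k$
marginals may differ. The partite version of Theorem~\ref{thm:CM}, with the known polynomial sample bounds
(see~\cite{HMS26}), gives $\log\mpart_k(\epsilon)\leq(k/\epsilon)^{O(k)}$. The strongest earlier result that we know for
convex sets is stated for learning from i.i.d.\ labeled points.

\begin{theoremLet}[{Harms--Yoshida~\cite[Theorem~1.6]{HY22}}]\label{thm:HY}
  Convex subsets of $\RR^k$ can be agnostically learned to error $\epsilon$, under an unknown finite or continuous product
  measure, in time $O(\epsilon^{-2}(6k/\epsilon)^k)$.
\end{theoremLet}

Harms and Yoshida also note the lower bound $\Omega(2^k)$ from the cube. More is known for particular measures. For Lebesgue
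measure on $[0,1]^k$ with $k\geq2$ fixed, the entropy has order $\epsilon^{-(k-1)/2}$~\cite{Dud74,Bro76}. At small fixed
precision, learning takes $2^{\widetilde\Theta(\sqrt k)}$ samples under the Gaussian measure~\cite{KOS08}, and Black, Blais
and Harms~\cite{BBH24} proved the bounds $2^{\Omega(\sqrt k)}$ and $2^{\widetilde O(k^{3/4})}$ on $\{-1,0,1\}^k$. In
Question~\ref{qst:main}, the measure may depend on $k$ and may have gaps on arbitrarily many scales.

\begin{theoremLet}[summary of Theorems~\ref{thm:lower} and~\ref{thm:upper} and Corollary~\ref{cor:learning}]\label{thm:main}
  For every $\epsilon\in(0,1/2)$ there are $c_\epsilon,C_\epsilon>0$ such that, for all large $k$,
  \begin{equation*}
    2^{k+c_\epsilon\sqrt k}\leq\log_2m_k(\epsilon)\leq\log_2\mpart_k(\epsilon)\leq2^{k+C_\epsilon\sqrt k\log k}.
  \end{equation*}
  The same bounds hold for the number of i.i.d.\ labeled points needed to learn convex sets to error $\epsilon$ under an
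  unknown product measure.
\end{theoremLet}

The range of $\epsilon$ is best possible, since $\varnothing$ and $\RR^k$ suffice at precision $1/2$. The example also gives a
bound that is uniform in both parameters.

\begin{theoremLet}[summary of Theorems~\ref{thm:lower} and~\ref{thm:fixedk}]\label{thm:uniform}
  There is an absolute constant $c>0$ such that, for all $k\geq2$ and $\epsilon\in(0,c]$,
  \begin{equation*}
    \frac{\epsilon}{2}\Bigl(2+\frac{c}{\epsilon\sqrt k}\Bigr)^k
    \leq\log_2m_k(\epsilon)\leq\log_2\mpart_k(\epsilon)\leq8\Bigl\lceil\frac{4k}{\epsilon}\Bigr\rceil^{k-1}.
  \end{equation*}
\end{theoremLet}

For fixed $k$, the worst-case entropy is therefore $\Theta_k(\epsilon^{-(k-1)})$, the square of the Lebesgue rate. Finally,
let $m^{0/1}_k(\epsilon)$ be the analogue of $m_k(\epsilon)$ for the $k$-ary $0/1$-loss.

\begin{theoremLet}[summary of Theorem~\ref{thm:orbit} and Remark~\ref{rmk:tight}]\label{thm:01}
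  For every $\epsilon\in(0,1)$ and all large $k$, we have
  $(k!)^{k-5}\leq\log_2m^{0/1}_k(\epsilon)\leq(k!)^{k+1}$. Theorem~\ref{thm:CM} gives the upper bound $(k!)^{k+3}$ for
  polytopes, and the lower bound already holds for polytopes.
\end{theoremLet}

Two gaps remain. The second-order terms in Theorem~\ref{thm:main} differ by a factor $\log k$; the same logarithm occurs in
the bound of Bshouty and Tamon~\cite{BT96} for monotone Boolean functions. Also, our $C_\epsilon$ is exponential in a power
of $1/\epsilon$, so we do not determine $m_k(\epsilon)$ in all joint regimes of $k$ and $\epsilon$.

The proofs use several earlier ideas. Our measure is a two-sided relative of the stretched grid of Bukh, Matou\v{s}ek and
Nivasch~\cite{BMN11}. The monotone functions placed in its corners are Talagrand's random DNFs~\cite{Tal96}, amplified by
recursive majority, whose noise sensitivity is studied in~\cite{MO03}. The rate $2^{\Omega(\sqrt k/\epsilon)}$ for monotone
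functions is known from~\cite{BCOST15}, and random DNFs were applied to ternary convex sets in~\cite{BBH24}. For the upper
bound, we take from~\cite{BBH24} the idea of following a separating functional along an almost stationary outward walk. Their
walk has symmetric steps. Our steps have unrelated and unbounded lengths, and the main work is to get an estimate that does
not depend on these lengths (Theorem~\ref{thm:three}).

\medskip

Sections~\ref{sec:old} and~\ref{sec:new} contain the existing and the new definitions, respectively. Section~\ref{sec:main}
proves the results above, with the proof of Theorem~\ref{thm:three} deferred to Appendix~\ref{sec:three}.

\section{High-arity packing definitions}\label{sec:old}

We write $[n]\df\{1,\ldots,n\}$ and use boldface for random objects. The \emph{density} of a subset of a finite set is its
uniform measure. Let $\cC_k$ be the class of Borel convex subsets of $\RR^k$.

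\begin{definition}[{\cite[\S1 and \S4]{CM25}, specialized}]
  Given a distance on $\cC_k$, a set of \emph{Haussler centers} at precision $\epsilon$ is a subfamily of $\cC_k$ that
  contains a set within distance $\epsilon$ of each member of $\cC_k$. We take the supremum, over the measures involved, of
  the least number of centers, and denote it by:
  \begin{enumerate}
  \item $m_k(\epsilon)$ for the distance $\mu^k(K\symdiff H)$;
  \item $\mpart_k(\epsilon)$ for the distance $(\mu_1\otimes\cdots\otimes\mu_k)(K\symdiff H)$, which is the total
    $k$-partite $0/1$-loss;
  \item $m_k^{0/1}(\epsilon)$ for the total $k$-ary $0/1$-loss
    \begin{equation*}
      L_\mu(K,H)\df\mu^k\bigl(\{x\mid\exists\pi\in S_k,\ (x_{\pi(1)},\ldots,x_{\pi(k)})\in K\symdiff H\}\bigr).
    \end{equation*}
  \end{enumerate}
\end{definition}

Clearly $m_k\leq\mpart_k$, and the union bound gives $m_k^{0/1}(\epsilon)\leq m_k(\epsilon/k!)$.

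\section{New concepts}\label{sec:new}

The first two definitions are used in the lower bounds, and the other two in the upper bound.

\begin{definition}[Stretched cube]
  Let $\delta\df1/(k+2)$ and let $\mu_{k,n}$ be uniform on $\{\pm(1-\delta^j)\mid j\in[n]\}$. The \emph{stretched cube}
  $G_{k,n}$ is the support of $\mu_{k,n}^k$. For $\sigma\in\{\pm1\}^k$ and $j\in[n]^k$, we write $(\sigma,j)$ for its point
  $(\sigma_i(1-\delta^{j_i}))_{i\in[k]}$, and call $\sigma$ the \emph{corner} of this point. We order $[n]^k$ coordinatewise.
\end{definition}

\begin{definition}[Spread random sets]
  A random set $\rn K$ with finitely many values is \emph{$(\epsilon,T)$-spread} for a measure $\nu$ if
  $\PP[\nu(\rn K\symdiff H)\leq\epsilon]\leq e^{-T}$ for every measurable $H$. In this case at least $e^T$ centers, convex or
  not, are needed to approximate all values of $\rn K$.
\end{definition}

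\begin{definition}[Near noise]\label{def:near}
  Let $L_1,\ldots,L_n>0$, let $\rn x$ be uniform in $\prod_{i=1}^n\{-1,0,L_i\}$ and let $\tau\in[0,1/2]$. We obtain
  $\rn x^\tau$ by exchanging the values $-1$ and $0$ with probability $\tau$, independently in each coordinate. The value
  $L_i$ is never changed. For $K\subseteq\RR^n$, let $\NS_\tau(K)\df\PP[1_K(\rn x)\neq1_K(\rn x^\tau)]$.
\end{definition}

\begin{definition}[Anchored sets]
  Let $a\colon[N]\to\RR$ and $q\in(0,1]$. A non-empty $A\subseteq[N]$ is \emph{$q$-anchored} for $a$ if there is
  $F\subseteq[N]\setminus A$ with $|F|\geq qN$, called an \emph{anchor}, such that
  \begin{equation*}
    \min a(F)\geq\max a(A)+\tfrac14\diam a(A)\qquad\text{or}\qquad\max a(F)\leq\min a(A)-\tfrac14\diam a(A).
  \end{equation*}
  The empty set is also considered $q$-anchored.
\end{definition}

\section{Main results}\label{sec:main}

We start with the example. Convexity imposes no relation between down-sets placed in different corners of the stretched cube.

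\begin{lemma}\label{lem:corner}
  If $P\subseteq G_{k,n}$ and $(\sigma,j)\in\conv P$, then $(\sigma,j')\in P$ for some $j'\geq j$. In particular, for any
  down-sets $D_\sigma\subseteq[n]^k$, the set $\{(\sigma,j)\mid j\in D_\sigma\}$ is the trace of a polytope on $G_{k,n}$.
\end{lemma}

\begin{proof}
  By Carath\'eodory's Theorem, $y\df(\sigma,j)$ is a convex combination of points of $P$ in which some point $z$ has weight
  at least $1/(k+1)$. The affine function $x\mapsto1-\sigma_ix_i$ is positive on $G_{k,n}$, so for every $i$,
  \begin{equation*}
    1-\sigma_iz_i\leq(k+1)(1-\sigma_iy_i)=(k+1)\delta^{j_i}<\delta^{j_i-1}\leq1.
  \end{equation*}
  Hence $z=(\sigma,j')$ with $j'\geq j$.
\end{proof}

\begin{lemma}\label{lem:spread}
  Consider finitely many disjoint cells, each of $\nu$-measure at most $\beta$, with total measure $W\geq8\epsilon$. Suppose
  that $\rn K$ either contains or avoids each cell, according to independent fair coins. Then $\rn K$ is
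  $(\epsilon,\epsilon/\beta)$-spread.
\end{lemma}

\begin{proof}
  Fix $H$. On a cell of measure $p_j$, one of the two outcomes contributes at least $p_j/2$ to $\nu(\rn K\symdiff H)$. Thus
  $\nu(\rn K\symdiff H)\geq\sum_j\rn\zeta_jp_j/2$ for independent uniform bits $\rn\zeta_j$. This sum has mean $W/4$. By
  Hoeffding's inequality, it is at most $W/8$ with probability at most $\exp(-W^2/(8\sum_jp_j^2))\leq e^{-\epsilon/\beta}$.
\end{proof}

\begin{lemma}\label{lem:cells}
  There is an absolute constant $c>0$ such that, for all $k\geq1$ and $\epsilon\in(0,c]$, there are $n$ and disjoint cells in
  $[n]^k$ with the following properties. Points of different cells are incomparable, the total density is at least
  $8\epsilon$, and each cell has density at most $2(1+c/(\epsilon\sqrt k))^{-k}$. If $\epsilon\sqrt k>1/100$, then $n=2$.
\end{lemma}

\begin{proof}
  Suppose first that $\epsilon\sqrt k\leq1/100$, and let
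  $n\df\lfloor1/(30\epsilon\sqrt k)\rfloor\geq1+1/(100\epsilon\sqrt k)$. The coordinate sum on $[n]^k$ has variance at most
  $kn^2/12$. By Chebyshev's inequality, it lies in a set of at most $3n\sqrt k$ integers with probability at least $11/12$.
  So one of its level sets has density at least $11/(36n\sqrt k)\geq8\epsilon$. Take the points of this level set as cells.

  Now suppose that $\epsilon\sqrt k>1/100$. Then $k$ is large, provided $c$ is small. Identify $[2]^k$ with the power set of
  $[k]$ and let $r\df\lceil k/2\rceil$. Each layer between $r$ and $r+\sqrt k$ has density at least $b/\sqrt k$, for an
  absolute constant $b>0$. Let
  \begin{equation*}
    h\df\lceil64\epsilon\sqrt k/b\rceil\leq(64/b+100)\epsilon\sqrt k,\qquad t\df\lfloor k/(8h)\rfloor.
  \end{equation*}
  For small $c$ we have $h\leq\sqrt k$, so the band $r\leq|x|<r+h$ has density at least $64\epsilon$.

  Put $p\df\binom rt/\binom kt$. A uniformly random $t$-set is contained in a given $x$ of the band with probability between
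  $p$ and $p(1+h/(r-t))^t\leq2p$. Draw $M\df\lfloor1/(4p)\rfloor+1$ such sets independently. Then $x$ contains exactly one of
  them with probability at least $Mp(1-2(M-1)p)\geq1/8$. Fix an outcome in which this happens for at least $1/8$ of the band.
  Let the $j$th cell consist of the points of the band that contain the $j$th set and no other. Points of different cells
  are incomparable, and each cell has density at most $2^{-t}\leq2\cdot2^{-k/(8h)}$. Finally,
  $2^{1/(8h)}\geq1+c/(\epsilon\sqrt k)$ for small $c$.
\end{proof}

\begin{theorem}[Lower bounds on the stretched cube]\label{thm:lower}
  Let $c$ be as in Lemma~\ref{lem:cells}.
  \begin{enumerate}
  \item\label{it:all} For all $k\geq1$ and $\epsilon\in(0,c]$, there are $n$ and a random polytope that is
    $(\epsilon,T)$-spread for $\mu_{k,n}^k$, where $T=(\epsilon/2)(2+c/(\epsilon\sqrt k))^k$.
  \item\label{it:half} For every $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ such that, for all large $k$, some random
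    polytope is $(\epsilon,2^{k+c_\epsilon\sqrt k})$-spread for $\mu_{k,2}^k$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For item~\ref{it:all}, place a copy of the cells of Lemma~\ref{lem:cells} in each corner. Select each of the resulting
  cells with an independent fair coin. In each corner, the down-closure of the selected cells avoids the other cells. Now
  apply Lemmas~\ref{lem:corner} and~\ref{lem:spread} with $\beta=2\cdot2^{-k}(1+c/(\epsilon\sqrt k))^{-k}$.

  For item~\ref{it:half}, let $\theta\df1/2-\epsilon$. The \emph{correlation} of two Boolean functions on a cube is $1$ minus
  twice the density of their disagreement set. Apply Lemmas~\ref{lem:spread} and~\ref{lem:cells} at precision $c$ to
  up-closures of cells in $\{0,1\}^l$, with $l$ large. They show that a maximal family of increasing functions at pairwise
  distance more than $c$ has $Q\geq\exp(c2^{\sqrt l-1})$ members.

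  Replace each member $f$ by the function on $l+2$ bits that equals $0$, $f(x)$, $1-f(1-x)$ or $1$ when the last two bits are
  $00$, $10$, $01$ or $11$, respectively. The new functions are increasing, have mean $1/2$, and have pairwise correlations
  at most $1-c$. Next, replace each function by the majority of three copies of itself on disjoint variables. This keeps the
  functions increasing with mean $1/2$, and changes a correlation $\varrho$ to $(3\varrho+\varrho^3)/4$. This map is
  increasing, and its iterates at $1-c$ tend to $0$. So after some number $j=j(\epsilon)$ of rounds, all pairwise correlations
  are at most $\theta^2/2$. With $l\df\lfloor k/3^j\rfloor-2$, we may view the resulting functions as defined on $\{0,1\}^k$.

  If $r$ of them have correlation at least $\theta$ with one Boolean function, then Cauchy--Schwarz, applied to the sum of
  their $\pm1$-valued versions, gives $r^2\theta^2\leq r+r^2\theta^2/2$. Hence $r\leq2/\theta^2$.

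  In each corner, place the zero set of an independent uniformly chosen member of the family, and let $\rn K$ be the polytope
  given by Lemma~\ref{lem:corner}. If $\mu_{k,2}^k(\rn K\symdiff H)\leq\epsilon$, then the correlation of $\rn K$ and $H$,
  averaged over corners, is at least $2\theta$. It is then at least $\theta$ in at least $\theta2^k$ corners. For large $k$,
  this has probability at most $2^{2^k}(2/(\theta^2Q))^{\theta2^k}$, which proves the claim.
\end{proof}

\begin{remark}\label{rmk:lines}
  Let $\epsilon\leq1/8$ and $n\df\lfloor1/(8\epsilon)\rfloor$. Every subset of $\{x\in[n]^k\mid\sum_ix_i\equiv0\pmod n\}$
  meets each axis-parallel line in at most one point. By Lemma~\ref{lem:spread}, the class of sets that are convex along
  these lines needs at least $\exp(\epsilon n^k)$ centers. So the upper bound in Theorem~\ref{thm:main} cannot be deduced
  from the restrictions of $\cC_k$ to axis-parallel lines.
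\end{remark}

For the upper bounds we first discretize, by a standard hybrid argument (see~\cite{CD17,LM19,HMS26}).

\begin{lemma}\label{lem:hybrid}
  Let $\mu=\bigotimes_{i=1}^k\mu_i$ and $\nu=\bigotimes_{i=1}^k\nu_i$, where $|\mu_i(J)-\nu_i(J)|\leq\delta$ for all $i$ and
  all intervals $J$. Then $|\mu(K\symdiff H)-\nu(K\symdiff H)|\leq4k\delta$ for all $K,H\in\cC_k$.
\end{lemma}

\begin{proof}
  By Fubini's Theorem, replacing one marginal changes the measure of a convex set by at most $\delta$. Apply this $k$ times
  to each term of $1_{K\symdiff H}=1_K+1_H-2\cdot1_{K\cap H}$.
\end{proof}

Given $\mu_1,\ldots,\mu_k$ and $N$, define non-decreasing maps $a_i\colon[N]\to\RR$ and functions
$f_K\colon[N]^k\to\{0,1\}$ by
\begin{equation*}
  a_i(s)\df\min\{t\mid\mu_i((-\infty,t])\geq(s-1/2)/N\},\qquad f_K(s)\df1_K\bigl(a_1(s_1),\ldots,a_k(s_k)\bigr).
\end{equation*}
The image under $a_i$ of the uniform measure is within $1/N$ of $\mu_i$ on intervals. With norms taken in the uniform
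measure, Lemma~\ref{lem:hybrid} gives
\begin{equation}\label{eq:discrete}
  (\mu_1\otimes\cdots\otimes\mu_k)(K\symdiff H)\leq\|f_K-f_H\|_2^2+4k/N.
\end{equation}
For fixed $k$ it now suffices to count staircases, as in Dudley's treatment of lower layers~\cite[\S8.3]{Dud99}.

\begin{theorem}[Upper bound in fixed dimension]\label{thm:fixedk}
  For $k\geq2$ and $\epsilon\in(0,1)$, we have $\log_2\mpart_k(\epsilon)\leq8\lceil4k/\epsilon\rceil^{k-1}$.
\end{theorem}

\begin{proof}
  Let $N\df\lceil4k/\epsilon\rceil$. A point belongs to a planar convex set if and only if all four closed quadrants at that
  point meet the set. So, once $s_3,\ldots,s_k$ are fixed, $f_K$ is the indicator of an intersection of four staircases in
  $[N]^2$, one of each orientation. There are $\binom{2N}{N}\leq4^N$ choices for each, hence at most $2^{8N^{k-1}}$ functions
  $f_K$. By~\eqref{eq:discrete}, one center per function suffices.
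\end{proof}

For fixed precision we need the following theorem, proved in Appendix~\ref{sec:three}. It places no upper bound on the $L_i$
or on their ratios.

\begin{theorem}[Convex sets are stable under near noise]\label{thm:three}
  For every $\epsilon>0$ there is $c(\epsilon)\in(0,1/2]$ such that $\NS_\tau(K)\leq\epsilon$ for all $n\geq1$, all
  $L_1,\ldots,L_n\geq1/4$, all convex $K\subseteq\RR^n$ and all $\tau\leq c(\epsilon)/\sqrt n$.
\end{theorem}

We transfer it to arbitrary marginals by writing each as a mixture involving three-point measures.

\begin{lemma}\label{lem:anchored}
  For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. Let $I\subseteq[k]$, let $A_i$ be $q$-anchored
  for $a_i$ for each $i\in I$, and let $d\geq C_\eta(\sqrt{|I|/q}+1/q)$. Let $\rn s$ be uniform in $[N]^k$. Obtain $\rn s'$
  by resampling $\rn s_i$ uniformly in $A_i$ with probability $1/d$, independently for each $i\in I$ with $\rn s_i\in A_i$.
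  Then $\PP[f_K(\rn s)\neq f_K(\rn s')]\leq\eta$ for every $K\in\cC_k$.
\end{lemma}

\begin{proof}
  We may assume that each $A_i$ is non-empty, with anchor $F_i$. We generate $(\rn s,\rn s')$ in another way, independently
  across coordinates. Put $\alpha_i\df|A_i|/N$ and $\tau\df3/(2qd)$, and declare $i\in I$ \emph{active} with probability
  $q\alpha_i$.

  For active $i$, draw $\rn b_i,\rn b'_i\in A_i$ and $\rn c_i\in F_i$ independently and uniformly, and let $\rn s_i$ be a
  uniformly chosen entry of this triple. This puts mass at most $2/(3N)$ on each element of $[N]$. We can therefore choose
  the law of $\rn s_i$ for inactive $i$ so that $\rn s_i$ is uniform overall. Obtain $\rn s'$ by exchanging $\rn b_i$ and
  $\rn b'_i$ with probability $\tau$ in each active coordinate. For distinct $b,b'\in A_i$,
  \begin{equation*}
    \PP[\rn s_i=b,\ \rn s_i'=b']=\frac{2q\alpha_i\tau}{3|A_i|^2}=\frac{\alpha_i}{d|A_i|^2},
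  \end{equation*}
  so the pair has the required law.

  With probability at least $1-\eta/2$, at most $2q|I|/\eta$ coordinates are active. Condition on such an active set, on its
  triples, and on the inactive values. If $i$ is active and $a_i(\rn b_i)=a_i(\rn b'_i)$, condition also on $a_i(\rn s_i)$,
  which the exchange does not affect. In each of the $n$ remaining coordinates, an affine map sends the values of the triple
  to $\{-1,0,L_i\}$, with $a_i(\rn c_i)$ going to $L_i\geq1/4$. The corresponding section of $K$ is convex, and the
  conditional noise is that of Definition~\ref{def:near}. For large $C_\eta$ we have $\tau\leq1/2$ and
  $\tau\sqrt n\leq3\sqrt{2/\eta}/(2C_\eta)\leq c(\eta/2)$. Theorem~\ref{thm:three} then bounds the conditional probability by
  $\eta/2$.
\end{proof}

The next lemma chooses the cut. A cut with small anchors will be more expensive, but it is also lopsided, which saves a
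constant fraction of a bit.

\begin{lemma}\label{lem:cut}
  Let $a\colon[N]\to\RR$ be non-decreasing and let $q>0$ satisfy $2\lceil qN\rceil<N$. Call the first and the last
  $\lceil qN\rceil$ indices the \emph{tails}, and the others the \emph{core}. The core has a partition $A^0\cup A^1$ of one
  of the following types:
  \begin{enumerate}
  \item \emph{balanced}: both parts are $0.4$-anchored;
  \item \emph{unbalanced}: both parts are $q$-anchored and $|A^0|\leq0.4N$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  If $a$ is constant on the core, take $A^0=\varnothing$; either tail anchors $A^1$. Otherwise, rescale so that $a$ has
  minimum $0$ and maximum $1$ on the core. If at most $0.4N$ core indices have $a\leq1/3$, let them form $A^0$. The upper
  tail anchors $A^0$ and the lower tail anchors $A^1$. The case in which at most $0.4N$ core indices have $a\geq2/3$ is
  symmetric. In the remaining case, cut at $1/2$. The lower part is anchored by $\{a\geq2/3\}$ and the upper part by
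  $\{a\leq1/3\}$.
\end{proof}

\begin{theorem}[Upper bound at fixed precision]\label{thm:upper}
  For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that
  $\log_2\mpart_k(\epsilon)\leq2^{k+C_\epsilon\sqrt k\log k}$ for all $k\geq2$.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:fixedk}, we may assume that $k$ is large in terms of $\epsilon$. Fix the marginals, and let
  $N\df k^2$ and $\eta\df\epsilon/100$. We construct one linear space that approximates every $f_K$.

  Apply Lemma~\ref{lem:cut} to each $a_i$ with parameter $k^{-1/2}$. If at least $k^{3/4}$ of the partitions are unbalanced,
  put $q\df k^{-1/2}$. Otherwise put $q\df k^{-1/4}$, and redo the unbalanced partitions with parameter $q$. Call the final
  parts $A_i^0,A_i^1$, and let $U$ be the set of coordinates whose final partition is unbalanced. In both cases, the $k$
  parameters used sum to at most $2\sqrt k$, the parts with $i\in U$ are $q$-anchored, and
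  \begin{equation*}
    \sqrt{|U|/q}+1/q\leq2\sqrt k+k^{-1/8}|U|.
  \end{equation*}
  Let $d\df C_\eta(2\sqrt k+k^{-1/8}|U|)$. Lemma~\ref{lem:anchored} applies with this $d$ to each of the four families
  $(A_i^j)_{i\in I}$, where $j\in\{0,1\}$ and $I\in\{U,[k]\setminus U\}$.

  The \emph{blocks} of coordinate $i$ are the non-empty sets among $A_i^0,A_i^1$, together with the singletons of the tails.
  For each block, choose an orthonormal basis of the functions supported on it, with one member constant on the block. The
  other members have mean zero, and we call them \emph{oscillating}. Taking products gives an orthonormal basis of
  $L^2([N]^k)$. Each of its elements is supported on a single \emph{box}, that is, a product of blocks.

  The resampling operator of one of the four families multiplies a basis element $\phi$ by $(1-1/d)^{r(\phi)}$, where
  $r(\phi)$ counts the oscillating factors of $\phi$ supported on sets of that family. By Lemma~\ref{lem:anchored},
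  \begin{equation*}
    \eta\geq2\sum_\phi\langle f_K,\phi\rangle^2\bigl(1-(1-1/d)^{r(\phi)}\bigr)
    \geq\sum_{r(\phi)\geq d}\langle f_K,\phi\rangle^2.
  \end{equation*}
  So the squared coefficients of the elements with at least $4d$ oscillating factors sum to at most $4\eta$.

  Call a box \emph{typical} if at most $5\sqrt k/\eta$ of its factors are tail singletons, and at most
  $0.4|U|+\sqrt{k/\eta}$ of them are sets $A_i^0$ with $i\in U$. A uniform point has at most $5\sqrt k$ tail coordinates in
  expectation. By the inequalities of Markov and Chebyshev, the atypical boxes have total density at most $2\eta$. Let $V$ be
  spanned by the basis elements that are supported on typical boxes and have fewer than $4d$ oscillating factors. Then every
  $f_K$ is within $\sqrt{6\eta}$ of the unit ball of $V$.

  To specify one of these elements, first list its oscillating factors and tail factors with their positions. There are at
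  most $(kN+1)^{4d+5\sqrt k/\eta}$ ways to do so. Then choose $A_i^0$ or $A_i^1$ in each other coordinate. The binary entropy
  of $0.4$ is less than $0.98$, so there are at most $2^{k-|U|}\cdot2^{0.98|U|}(k+1)^{\sqrt{k/\eta}+1}$ such choices. For
  large $k$ we obtain
  \begin{equation*}
    \log_2\dim V\leq k-0.02|U|+O_\eta\bigl((\sqrt k+k^{-1/8}|U|)\log k\bigr)\leq k+O_\eta(\sqrt k\log k).
  \end{equation*}

  The unit ball of $V$ has a $\sqrt\eta$-net of size at most $(3/\sqrt\eta)^{\dim V}$. Assign each $K$ to a net point nearest
  to $f_K$, and keep one convex set for each net point used. If $K$ and $H$ are assigned to the same point, then
  $\|f_K-f_H\|_2\leq7\sqrt\eta$. By~\eqref{eq:discrete}, their distance is at most $49\eta+4/k\leq\epsilon$.
\end{proof}

The passage from covers to learning is the classical one of Benedek and Itai~\cite{BI91}.

\begin{corollary}[Learning under unknown product measures]\label{cor:learning}
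  Fix $\epsilon\in(0,1/2)$. Let $s$ be the least number of i.i.d.\ labeled points from which $\cC_k$ can be learned to error
  $\epsilon$, with probability $2/3$, under every product measure. Then
  $2^{k+\Omega_\epsilon(\sqrt k)}\leq s\leq2^{k+O_\epsilon(\sqrt k\log k)}$ as $k\to\infty$.
\end{corollary}

\begin{proof}
  Take the $(\epsilon,T)$-spread target of Theorem~\ref{thm:lower}\ref{it:half}. Given the unlabeled points and the
  learner's randomness, which are independent of the target, there are at most $2^s$ possible outputs. Hence
  $2/3\leq2^se^{-T}$.

  Conversely, by the Dvoretzky--Kiefer--Wolfowitz inequality, $O(k^2\epsilon^{-2}\log k)$ points give empirical marginals that
  are all accurate to $\epsilon/(16k)$ on intervals, with probability $5/6$. By Lemma~\ref{lem:hybrid}, centers at precision
  $\epsilon/4$ for their product are centers at precision $\epsilon/2$ for the true measure. Another
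  $O(\epsilon^{-2}\log\mpart_k(\epsilon/4))$ points estimate the errors of all centers to within $\epsilon/4$, with
  probability $5/6$. Output the center with the least estimated error.
\end{proof}

We now turn to the $k$-ary $0/1$-loss. Here one misclassified point spoils its whole $S_k$-orbit, so we look for a set in
convex position that meets almost every orbit of a very fine grid.

\begin{theorem}[Packing for the $k$-ary $0/1$-loss]\label{thm:orbit}
  For every $\epsilon\in(0,1)$ and all large $k$, we have $(k!)^{k-5}\leq\log_2m_k^{0/1}(\epsilon)\leq(k!)^{k+1}$.
\end{theorem}

\begin{proof}
  The upper bound follows from $m_k^{0/1}(\epsilon)\leq m_k(\epsilon/k!)$ and Theorem~\ref{thm:fixedk}.

  For the lower bound, let $r\df k^3$ and $n\df\lfloor k!/(2k^6)\rfloor$. Identify $[rn]$ with $[r]\times[n]$, ordered
  lexicographically. The points of $G_{k,rn}$ become triples $(\sigma,y,z)\in\{\pm1\}^k\times[r]^k\times[n]^k$. Choose all
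  values $\rn\Psi(\sigma)\in[kr]$ and $\rn\Psi'(\sigma,y)\in[kn]$ independently and uniformly, and let
  \begin{equation*}
    \rn A\df\Bigl\{(\sigma,y,z)\;\Big|\;\sum_iy_i=\rn\Psi(\sigma),\ \sum_iz_i=\rn\Psi'(\sigma,y)\Bigr\}.
  \end{equation*}
  Two comparable points of $\rn A$ in the same corner have the same $y$ by the first equation, and then the same $z$ by the
  second. By Lemma~\ref{lem:corner}, no point of $\rn A$ is in the convex hull of the others.

  A $1-o(1)$ fraction of the points have distinct $y_1,\ldots,y_k$ and between $k/3$ and $2k/3$ positive signs. The orbit of
  such a point has $k!$ elements, with distinct pairs $(\sigma,y)$, divided equally among at least $2^{k/3}$ corners. Both
  sums above are constant on the orbit. Each corner satisfies the first equation independently with probability $k^{-4}$.
  So with probability $1-o(1)$, at least $k!/(2k^4)$ elements of the orbit satisfy it. Each of these satisfies the second
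  equation independently with probability $1/(kn)\geq2k^5/k!$. Hence, with probability $1-o(1)$, the orbit contains at least
  $k/2$ points of $\rn A$.

  Fix an outcome $A$ for which the orbits of size $k!$ that contain at least $k/2$ points of $A$ have total density $1-o(1)$.
  Call these orbits \emph{rich}. Their number $M$ satisfies
  \begin{equation*}
    M\geq\frac{(2rn)^k}{2\cdot k!}\geq\frac{(k!)^{k-1}}{2(2k^3)^k}\geq(k!)^{k-5}.
  \end{equation*}
  Let $\rn K$ be the convex hull of a uniformly random subset of $A$, and fix any Borel set $H$. If
  $L_{\mu_{k,rn}}(\rn K,H)\leq\epsilon$, then $\rn K$ and $H$ agree on all points of $A$ in at least $(1-\epsilon)M/2$ rich
  orbits. Since $\rn K\cap A$ is a uniformly random subset of $A$, this has probability at most
  $2^M2^{-k(1-\epsilon)M/4}\leq2^{-M}$. So at least $2^M$ centers are needed.
\end{proof}

\begin{remark}\label{rmk:tight}
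  The lower bound uses only polytopes, and for this class Theorem~\ref{thm:CM} nearly attains it. Consider the learner that
  returns the convex hull of the positively labeled injective tuples. A realizable target agrees almost everywhere with a
  Borel convex set $K$, namely the lower limit of an almost everywhere convergent sequence of polytopes. So the output $H$
  almost surely agrees with $K$ on all injective sample tuples.

  The union of the orbits that meet $K\symdiff H$ intersects each axis-parallel line in at most $2\cdot k!$ intervals. Such
  unions of intervals have VC dimension $4\cdot k!$. By~\cite{Tal94}, $O(v/\delta^2)$ samples estimate a class of VC
  dimension $v$ uniformly to within $\delta$ with probability $1/2$. Take $\delta=\epsilon/(4k)$, so that
  $s=O(k^2k!/\epsilon^2)$. Replacing the marginals by the empirical measure one at a time, as in Lemma~\ref{lem:hybrid},
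  gives $L_\mu(K,H)\leq\epsilon/4+k^2/s\leq\epsilon/2$. Theorem~\ref{thm:CM} then bounds the binary logarithm of the number
  of centers by $s^k+1\leq(k!)^{k+3}$ for large $k$.

  In the other direction, Theorem~\ref{thm:CM} and our lower bound show that for large $k$, every $k$-PAC learner for
  polytopes needs at least $k!/k^5$ vertices to attain $0/1$-loss $\epsilon/2$ with probability $1/2$.
\end{remark}

\appendix

\section{Noise stability with arbitrary gaps}\label{sec:three}

This appendix proves Theorem~\ref{thm:three}. Fix $L_1,\ldots,L_n\geq1/4$, a convex set $K\subseteq\RR^n$ and
$\tau\in(0,1/2]$, and let $\Omega\df\prod_i\{-1,0,L_i\}$. A \emph{$\tau$-random subset} contains each element independently
with probability $\tau$. For $x\in\Omega$, let $Z(x)\df\{i\mid x_i=0\}$, let $\rn S$ be a $\tau$-random subset of $Z(x)$, and
put
\begin{equation*}
  u(x)\df\PP[x-1_{\rn S}\in K].
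\end{equation*}
Each $x\in\Omega\setminus K$ lies outside the polytope $\conv(K\cap\Omega)$, so we can fix $w^x\in\RR^n$ with
\begin{equation}\label{eq:separate}
  \langle w^x,y-x\rangle<0\qquad(y\in K\cap\Omega).
\end{equation}
Write $w(S)\df\sum_{i\in S}w_i$. Then $x-1_S\in K$ implies $w^x(S)>0$, for $S\subseteq Z(x)$.

We must show that few points outside $K$ have $u(x)\geq\epsilon$. We split them into two sets, according to whether
$w^x(\rn S)$ is almost always positive. If it is, then raising coordinates from $0$ to $L_i$, longest steps first, tends to
take us away from $K$ for good. An almost stationary walk can do this only once, so such points are rare. The other points are
handled by the noise stability of halfspaces.

\subsection{Two lemmas on sums}

The first lemma turns a statement about signs into one about moments. It begins with the characteristic function estimate
familiar from Esseen's concentration inequality. Let $\kappa\df e^{-20}$.

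\begin{lemma}\label{lem:truncate}
  Let $0<\beta\leq\kappa/2$ and $0<\rho\leq\kappa\beta^2/144$. Let $\rn S$ be a $\tau$-random subset of a finite set $Z$, and
  suppose that $w\in\RR^Z$ satisfies
  \begin{equation*}
    \PP[w(\rn S)\leq0]\leq\rho,\qquad\PP[w(\rn S)>1]\leq\beta\leq\PP[w(\rn S)\geq1].
  \end{equation*}
  Let $Z^-\df\{i\mid w_i<-1\}$. Put $v_i\df0$ on $Z^-$ and $v_i\df\min\{w_i,1\}$ elsewhere. Then
  \begin{equation*}
    \tau|Z^-|\leq2\rho/\kappa,\qquad\tau\sum_iv_i^2\leq10,\qquad\tau\sum_iv_i\geq\beta/2.
  \end{equation*}
\end{lemma}

\begin{proof}
  The variable $\rn Y\df w(\rn S)$ lies in $[0,1]$ with probability at least $0.9$. Thus
  $\EE\cos(s(\rn Y-1/2))\geq1/2$ for $s\in[0,1]$, and so
  \begin{equation*}
    \frac14\leq\bigl|\EE e^{\mathrm{i}s\rn Y}\bigr|^2=\prod_i\bigl(1-2\tau(1-\tau)(1-\cos sw_i)\bigr)
    \leq\exp\Bigl(-\tau\sum_i(1-\cos sw_i)\Bigr).
  \end{equation*}
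  Take logarithms, integrate over $s\in[0,1]$, and use $1-(\sin y)/y\geq\min\{y^2,1\}/7$. This gives
  $\tau\sum_i\min\{w_i^2,1\}\leq7\ln4<10$, which implies the second claim.

  Let $Z^+\df\{i\mid w_i>1\}$, $H\df Z^+\cup Z^-$ and $\rn Y_0\df w(\rn S\setminus H)$. Since $\tau|H|\leq10$, we have
  $(1-\tau)^{|H|}\geq\kappa$. Therefore $\PP[\rn Y_0\leq0]\leq\rho/\kappa$ and $\PP[\rn Y_0>1]\leq1/2$. If $\rn S\cap H$ is a
  single element of $Z^-$ and $\rn Y_0\leq1$, then $\rn Y<0$. Hence $\rho\geq\tau|Z^-|\kappa/2$, which is the first claim.

  The variable $\rn Y_0$ has variance at most $10$ and a median in $[0,1]$, so $\EE\rn Y_0^2\leq10+(1+\sqrt{10})^2<36$. By
  Cauchy--Schwarz, its negative part satisfies $\EE\rn Y_0^-\leq6\sqrt{\rho/\kappa}\leq\beta/2$. Also,
  $\beta\leq\PP[\rn Y\geq1]\leq\tau|Z^+|+\EE\rn Y_0^+$. It follows that $\tau\sum_iv_i=\tau|Z^+|+\EE\rn Y_0\geq\beta/2$.
\end{proof}

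The second lemma is a weighted form of the ladder decomposition of a walk. It finds times from which all later weighted
partial sums are positive.

\begin{lemma}\label{lem:ladder}
  Let $\lambda_1\geq\cdots\geq\lambda_M$ be integer powers of $2$ and let $D_1,\ldots,D_M\in\RR$. Put
  \begin{equation*}
    \Phi_t\df\min_{t\leq t'\leq M}\sum_{s=t}^{t'}\frac{\lambda_s}{\lambda_t}D_s,\qquad
    \Delta_t\df\max\{\Phi_t,0\},\qquad D(a)\df\sum_{t\colon\lambda_t=2^a}D_t.
  \end{equation*}
  Then $\Delta_t\leq|D_t|$ for all $t$, and $\sum_t\Delta_t\geq\sum_a\max\{D(a),D(a)/2\}$.
\end{lemma}

\begin{proof}
  Taking $t'=t$ proves the first claim. Let $N_t\df\max\{-\Phi_t,0\}$, $N_{M+1}\df0$ and $\lambda_{M+1}\df0$. Then
  $\Phi_t=D_t-(\lambda_{t+1}/\lambda_t)N_{t+1}$, so
  \begin{equation*}
    \Delta_t=D_t+N_t-\frac{\lambda_{t+1}}{\lambda_t}N_{t+1}.
  \end{equation*}
  Sum over $t$. Every $N_t$ receives a non-negative coefficient. If $t$ is the first time with $\lambda_t=2^a$, then this
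  coefficient is at least $1/2$, and $N_t\geq\max\{-D(a),0\}$. The second claim follows, because
  $D+\max\{-D,0\}/2=\max\{D,D/2\}$.
\end{proof}

\subsection{The outward walk}

\begin{lemma}\label{lem:walk}
  For every $\epsilon\in(0,\kappa]$ there are $\rho>0$ and $c_0\in(0,\epsilon/2]$, depending only on $\epsilon$, such that
  if $\tau\leq c_0/\sqrt n$, then the set
  \begin{equation*}
    E\df\{x\in\Omega\setminus K\mid u(x)\geq\epsilon,\ \PP[w^x(\rn S)\leq0]\leq\rho\}
  \end{equation*}
  has density at most $\epsilon$.
\end{lemma}

\begin{proof}
  Let
  \begin{equation*}
    \beta\df\frac\epsilon4,\quad B\df\Bigl\lceil\frac{2^{16}}{\epsilon}\Bigr\rceil,\quad R\df\frac{80B}{\beta^2},\quad
    \rho\df\frac{\kappa}{20R},\quad c_0\df\frac{\sqrt{\epsilon/32}}{R},\quad p\df R\tau,
  \end{equation*}
  so that $np^2\leq\epsilon/32$.

  The \emph{scale} of coordinate $i$ is $a(i)\df\lfloor\log_2L_i\rfloor\geq-2$. Put $p_i\df p2^{a(i)}/L_i\leq p$. Go through
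  the scales that occur in decreasing order, and give each scale $a$ a run of $B$ consecutive times $t$, with
  $\lambda_t\df2^a$. Let $M$ be the total number of times. Note that $\sum_t1/\lambda_t\leq8B$.

  At time $t$, \emph{select} each coordinate $i$ of the current scale with probability $p_i/B$, independently over all pairs
  $(i,t)$. For $x\in\Omega$, let $x^{[t,t']}$ be the random point obtained by raising to $L_i$ every coordinate $i\in Z(x)$
  that is selected at some time in $[t,t']$. Define the escape probabilities
  \begin{equation*}
    e_t(x)\df\PP\bigl[x^{[t,t']}\notin E\text{ for all }t'\in[t,M]\bigr].
  \end{equation*}
  We claim that
  \begin{equation}\label{eq:escape}
    \sum_{t=1}^Me_t(x)\geq\frac{B}{10240}\qquad(x\in E).
  \end{equation}

  Fix $x\in E$. The largest $y$ with $\PP[w^x(\rn S)\geq y]\geq\beta$ is positive, and $w\df w^x/y$, restricted to $Z(x)$,
  satisfies the hypotheses of Lemma~\ref{lem:truncate}. Let $Z^-$ and $v$ be as in that lemma, and put
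  \begin{equation*}
    \rn D_t\df\sum_{\substack{i\in Z(x)\\ i\text{ selected at }t}}\frac{v_iL_i}{\lambda_t},\qquad
    d_a\df p\sum_{\substack{i\in Z(x)\\ a(i)=a}}v_i,\qquad W\df\sum_a|d_a|.
  \end{equation*}
  The $\rn D_t$ are independent, and $\EE\rn D_t=d_a/B$ when $\lambda_t=2^a$. By Lemma~\ref{lem:truncate},
  \begin{equation*}
    W\geq\sum_ad_a\geq\frac{R\beta}{2}\geq128B,\qquad\sum_t\Var\rn D_t\leq2p\sum_iv_i^2\leq20R\leq\frac{W^2}{B}.
  \end{equation*}
  In particular, $\EE\sum_t\rn D_t^2\leq2W^2/B$. Let $\theta_a\df1$ if $d_a\geq0$, and $\theta_a\df1/2$ otherwise. In the
  notation of Lemma~\ref{lem:ladder},
  \begin{equation*}
    \sum_t\rn\Delta_t\geq\rn\Lambda\df\sum_a\theta_a\rn D(a).
  \end{equation*}
  The positive $d_a$ sum to at least $W/2$, so $\EE\rn\Lambda\geq W/4$. Also $\Var\rn\Lambda\leq W^2/B$.

  Each of the following events fails with probability at most $1/10$. The bound in parentheses comes from Chebyshev's
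  inequality, Markov's inequality or the union bound.
  \begin{enumerate}
  \item $\rn\Lambda\geq W/8$ (failure probability at most $64/B$).
  \item $\sum_t\rn D_t^2\leq20W^2/B$ (at most $1/10$).
  \item No coordinate of $Z^-$ is selected (at most $p|Z^-|\leq2R\rho/\kappa$).
  \item No coordinate is selected twice (at most $np^2$).
  \item At most $1/(2\tau)$ coordinates are selected (at most $2\tau np\leq2np^2$).
  \end{enumerate}
  Fix an outcome in which all five hold, and call $t$ \emph{good} if $\lambda_t\Delta_t\geq1$. The other times contribute at
  most $8B\leq W/16$ to $\sum_t\Delta_t$, so the good times contribute at least $W/16$. Since $\Delta_t\leq|D_t|$,
  Cauchy--Schwarz shows that there are at least $(W/16)^2/(20W^2/B)=B/5120$ good times.

  Let $t$ be good, let $t'\geq t$ and let $x'\df x^{[t,t']}$. By the third and fourth events,
  \begin{equation*}
    \langle w,x'-x\rangle\geq\sum_{s=t}^{t'}\lambda_sD_s\geq\lambda_t\Delta_t\geq1.
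  \end{equation*}
  By~\eqref{eq:separate}, if $S\subseteq Z(x')$ and $x'-1_S\in K$, then $w(S)>1$. A $\tau$-random subset of $Z(x')$ is a
  $\tau$-random subset of $Z(x)$ conditioned to avoid $Z(x)\setminus Z(x')$. By the fifth event, this condition has
  probability at least $1/2$. So $u(x')\leq2\beta<\epsilon$, and $x'\notin E$. This proves~\eqref{eq:escape}.

  Now let $\rn x_0$ be uniform in $\Omega$, independent of the selections, and let $\rn x_t\df\rn x_0^{[1,t]}$. Let $g_t$ be
  the density of the law of $\rn x_t$ with respect to the uniform measure. For $t\in[M]$, the events
  ``$\rn x_{t-1}\in E$ and $\rn x_{t'}\notin E$ for all $t'\geq t$'' are disjoint. The selections from time $t$ onward are
  independent of $\rn x_{t-1}$, so
  \begin{equation}\label{eq:lastexit}
    1\geq3^{-n}\sum_{x\in E}\sum_{t=1}^Mg_{t-1}(x)e_t(x).
  \end{equation}

  It remains to bound the $g_t$ from below. Let $\chi_i(x)$ be $0$, $-1$ or $1$ when $x_i$ is $-1$, $0$ or $L_i$,
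  respectively. Let $b_{i,t}$ count the times up to $t$ that belong to the scale of $i$. Then
  \begin{equation*}
    g_t=\prod_i(1+r_{i,t}\chi_i),\qquad\text{where }r_{i,t}\df1-(1-p_i/B)^{b_{i,t}}\leq p.
  \end{equation*}
  We have $|r_{i,t}-p_ib_{i,t}/B|\leq p^2$, and $\ln(1+y)\geq y-y^2$ for $|y|\leq1/2$. Hence
  \begin{equation*}
    \ln g_t\geq\sum_i\frac{b_{i,t}}{B}p_i\chi_i-2np^2.
  \end{equation*}
  Order the coordinates by decreasing scale. The last sum is then a convex combination of two partial sums of
  $\sum_ip_i\chi_i$. Under the uniform measure, the $\chi_i$ are independent with mean zero. By Kolmogorov's maximal
  inequality, all partial sums are at least $-1/4$ outside a set of density at most $16np^2\leq\epsilon/2$. Outside this
  set, $g_t\geq1/2$ for all $t$. By~\eqref{eq:escape} and~\eqref{eq:lastexit}, the density of $E$ is at most
  $\epsilon/2+20480/B\leq\epsilon$.
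\end{proof}

\subsection{Choosing the noise rate}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
  It suffices to prove the bound $18\epsilon$ for $\epsilon\leq\kappa$. Take $\rho$ and $c_0$ from Lemma~\ref{lem:walk}.
  Choose $\gamma\leq(\epsilon\rho/2)^4$ with $1/\gamma$ a positive integer, and let $J\df\lceil2/(\epsilon^3\rho^2)\rceil$.

  The near noise operator has eigenvalues $(1-2\tau)^j$ in an orthonormal basis that does not depend on $\tau$. So
  $\NS_\tau(K)$ is non-decreasing on $[0,1/2]$. By the pigeonhole principle, some $\tau=\gamma^jc_0/\sqrt n$ with
  $0\leq j<J$ satisfies
  \begin{equation}\label{eq:pigeon}
    \NS_\tau(K)-\NS_{\gamma\tau}(K)\leq1/J.
  \end{equation}
  We show that $\NS_\tau(K)\leq18\epsilon$ for this $\tau$. By monotonicity, the same bound then holds at all rates up to
  $\gamma^Jc_0/\sqrt n$.

  Let $\rn x$ be uniform in $\Omega$. Obtain $\rn z$ by raising each coordinate equal to $-1$ to $0$, independently with
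  probability $\theta\df\tau/(1-\tau)$. Given $\rn z$, we have $\rn x=\rn z-1_{\rn S}$ for a $\tau$-random subset $\rn S$ of
  $Z(\rn z)$. The $\chi^2$-divergence of the law of $\rn z$ from the uniform measure is $(1+2\theta^2/3)^n-1$. Their total
  variation distance is therefore at most $\theta\sqrt n\leq2c_0\leq\epsilon$.

  Obtain $\rn S'$ from $\rn S$ by resampling the membership of each element of $Z(\rn z)$ with probability $\gamma$, and let
  $\rn x'\df\rn z-1_{\rn S'}$. The pair $(\rn x_i,\rn x'_i)$ takes each of the values $(-1,0)$ and $(0,-1)$ with probability
  $(1+\theta)\tau\gamma(1-\tau)/3=\gamma\tau/3$. So $(\rn x,\rn x')$ has the law of $(\rn x,\rn x^{\gamma\tau})$. In the
  same way, resampling all of $\rn S$ gives the law of $(\rn x,\rn x^\tau)$.

  For fixed $z$, we work in the $L^2$-space of a $\tau$-random subset of $Z(z)$. Let $P$ be the operator of resampling at rate
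  $\gamma$. It is self-adjoint with spectrum in $[0,1]$. Put $f_z(S)\df1_K(z-1_S)$ and
  $V(z)\df\langle f_z-u(z),P(f_z-u(z))\rangle\geq0$. By the previous paragraph,
  \begin{equation}\label{eq:V}
    \EE V(\rn z)=\tfrac12\bigl(\NS_\tau(K)-\NS_{\gamma\tau}(K)\bigr).
  \end{equation}

  Let $E$ be as in Lemma~\ref{lem:walk}, and let $E'$ be the set of $z\in\Omega\setminus(K\cup E)$ with $u(z)\geq\epsilon$.
  For $z\in E'$, let $h$ be the indicator of $\{S\mid w^z(S)\leq0\}$. Then $\EE h>\rho$ and $f_zh=0$.

  We recall Peres' argument~\cite{Per04,BOW10} that $\PP[h(\rn S)\neq h(\rn S')]\leq\sqrt\gamma$. Draw two independent
  $\tau$-random sets, and assign each coordinate to one of $1/\gamma$ groups uniformly and independently. Each
  $\omega\in\{0,1\}^{1/\gamma}$ defines a set, by specifying which of the two sets to follow on each group. As a function of
  $\omega$, $h$ is a linear threshold function. It is thus monotone up to reversing coordinates, so its total influence is at
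  most $\sqrt{1/\gamma}$. Flipping a random bit of a random $\omega$ produces a pair with the law of $(\rn S,\rn S')$, which
  gives the bound.

  Consequently $\|h-Ph\|_2^2\leq\langle h,h-Ph\rangle\leq\sqrt\gamma$, and
  \begin{equation*}
    \epsilon\rho\leq|\langle f_z-u(z),h\rangle|\leq\|P(f_z-u(z))\|_2+\|h-Ph\|_2\leq\sqrt{V(z)}+\epsilon\rho/2.
  \end{equation*}
  So $V\geq(\epsilon\rho/2)^2$ on $E'$. By~\eqref{eq:pigeon}, \eqref{eq:V} and Markov's inequality,
  $\PP[\rn z\in E']\leq\epsilon$. Lemma~\ref{lem:walk} and the total variation bound give $\PP[\rn z\in E]\leq2\epsilon$.
  Therefore
  \begin{equation*}
    \PP[\rn z\notin K,\ \rn x\in K]=\EE\bigl[u(\rn z)1_{\Omega\setminus K}(\rn z)\bigr]
    \leq\epsilon+\PP[\rn z\in E\cup E']\leq4\epsilon.
  \end{equation*}
  Since $|\PP[\rn z\in K]-\PP[\rn x\in K]|\leq\epsilon$, we also have $\PP[\rn z\in K,\ \rn x\notin K]\leq5\epsilon$. Thus
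  $1_K(\rn x)\neq1_K(\rn z)$ with probability at most $9\epsilon$. Finally, $(\rn x,\rn x^\tau)$ is distributed as two
  conditionally independent copies of $\rn x$ given $\rn z$, so $\NS_\tau(K)\leq18\epsilon$.
\end{proof}

\end{document}
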